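\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\exc}{\mathsf{excess}}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde O}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Efficient Active Learning with Abstention:\\ Optimal Label Complexity for Convex Classes}
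\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that may abstain, at a cost $\gamma$ below that of a random guess, can be actively learned to excess error $\eps$ from $\mathrm{polylog}(1/\eps)$ labels. The best known guarantee for an algorithm based on a regression oracle, due to Zhu and Nowak, is $\theta d/\gamma^2$ times three logarithmic factors. Here $\theta$ is the value function disagreement coefficient of the regression class and $d$ is its pseudo dimension. We show that for every convex class the pseudo dimension and two of the logarithms can be removed: an oracle-efficient algorithm succeeds with probability $1-\delta$ after $O(\theta\gamma^{-2}\log\frac{2\gamma}{\eps\delta})$ labels. A lower bound matches this rate up to a universal constant. For arbitrary classes we reduce the dependence on the accuracy from $\log^3(1/\eps)$ to $\log(1/\eps)$ and save a factor $\gamma^{-2}$ in oracle calls. We also prove that without convexity the product $\theta d$ cannot be avoided.
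\end{abstract}

\section{Introduction}

An active learner chooses which examples to have labeled, hoping to need far fewer labels than a passive learner. With unrestricted label noise this hope fails, because deciding on which side of $1/2$ a conditional probability lies can take $\Omega(\eps^{-2})$ labels \citep{kaariainen}. \citet{puchkin} found that the obstacle disappears when the classifier may abstain in the sense of \citet{chow}, at cost $1/2-\gamma$. \citet{zhunowak} then obtained such savings efficiently, using a square loss regression oracle. Their result is the first main theorem of the dissertation of \citet[Theorems 2.7 and 2.8]{zhu}. It gives Chow's excess error $\eps$ with
\begin{equation}\label{eq:old}
O\Big(\frac{\theta d}{\gamma^2}\cdot\log^2\frac{\theta d}{\eps\gamma}\cdot\log\frac{\theta d}{\eps\gamma\delta}\Big)
\end{equation}
labels, where $d$ is the pseudo dimension and $\theta$ is the value function disagreement coefficient.

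The two complexity measures in \eqref{eq:old} pay for different things. The factor $d$ buys a confidence set for the whole regression function, and the factor $\theta$ converts that set into confidence intervals at individual points. Later bounds for general regression classes have the same product form \citep{sekhari,ganju}. In this paper we ask whether the product is necessary. We show that the factor $d$ can be dropped for every convex class, and that it is needed for some non-convex classes.

\subsection{Problem Setting}

We work in the setting of \citet[Chapter 2]{zhu}. Examples $(x,y)\in\cX\times\{0,1\}$ are i.i.d., with unknown marginal $\cD$ on $\cX$ and conditional probability $\eta(x)=\P(y=1\mid x)$. They arrive in a stream. The learner sees $x$ and decides immediately whether to query $y$.

\begin{assumption}[Realizability]
The function $\eta$ belongs to a known class $\cF$ of functions $\cX\to[0,1]$.
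\end{assumption}

Let $d$ be the larger of $1$ and the pseudo dimension of $\cF$. We assume the usual measurability conditions throughout. For a probability measure $\nu$, write $\ang{\cdot,\cdot}_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L_2(\nu)$. A finite list $P$ of points is identified with its empirical measure.

\paragraph{Regression oracle.}
Given finitely many triples $(w,x,y)$ with $w\ge0$ and $y\in\{0,1\}$, the oracle returns a minimizer of $\sum w(f(x)-y)^2$ over $f\in\cF$. Targets $t\in[0,1]$ are available at no extra cost, since $t(f(x)-1)^2+(1-t)f(x)^2$ differs from $(f(x)-t)^2$ by a constant. Computation is measured in oracle calls.

\paragraph{Chow's excess error.}
A classifier $h:\cX\to\{0,1,\bot\}$ pays $1$ for a mistake and $1/2-\gamma$ for the abstention $\bot$. It is compared with the Bayes classifier $h^\star=\ind(\eta\ge1/2)$. Its excess error is $\exc_\gamma(h)=\E_{x\sim\cD}\,\exc_\gamma(h;x)$, where
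\begin{equation}\label{eq:excess}
\exc_\gamma(h;x)=\begin{cases}0,&h(x)=h^\star(x),\\ 2|\eta(x)-1/2|,&h(x)=1-h^\star(x),\\ |\eta(x)-1/2|-\gamma,&h(x)=\bot.\end{cases}
\end{equation}
An abstention at $x$ is \emph{proper} if $|\eta(x)-1/2|\le\gamma$.

\begin{definition}[Value function disagreement coefficient; \citealp{foster,zhunowak}]
For $v_0>0$, let $\theta(v_0)$ be the least number in $[1,\infty]$ such that
\begin{equation}\label{eq:theta}
\nu\big\{x:\ \exists f\in\cF,\ |f(x)-c(x)|>v,\ \|f-c\|_\nu\le r\big\}\le\theta(v_0)\,\frac{r^2}{v^2}
\end{equation}
for all probability measures $\nu$, all $c\in\cF$, all $r>0$ and all $v\ge v_0$.
\end{definition}

We put $\theta=\theta(\gamma/4)$. This is exactly the parameter in the guarantee for the efficient algorithm of \citet[Theorem 2.8]{zhu}. As there, the learner is given $\theta$, or an upper bound that then replaces it in the results. We fix $0<\eps\le\gamma<1/2$ and $\delta\in(0,1)$; a larger $\eps$ is handled by running with $\eps=\gamma$. We abbreviate
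\[
\Lambda=\log\frac{2\gamma}{\eps\delta}.
\]
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise. The notation $\tO(\cdot)$ hides polylogarithmic factors in $\theta$, $1/\eps$ and $1/\delta$, and, in the earlier bounds that we quote, also in $d$.

\subsection{Why Does Convexity Help?}

Suppose we want to locate $\eta(x)$ to within $\gamma$ for a constant fraction of $x\sim\nu$. By \eqref{eq:theta} it suffices to estimate $\eta$ in $L_2(\nu)$ to accuracy $\gamma/\sqrt\theta$, which costs about $\theta d/\gamma^2$ labels. For a linear class this is wasteful. There $\eta(x)=\ang{a,\eta}_\nu$ for a function $a$ that does not depend on $\eta$, and typically $\|a\|_\nu^2=O(\theta)$. A single inner product of this kind can be estimated from $O(\theta/\gamma^2)$ labels.

A general convex class admits no such identity, but it admits inequalities. Given a center $c\in\cF$, the optimality conditions of two regression problems yield upper and lower bounds on $f(x)$ that are affine in $f$ and hold on all of $\cF$. These bounds are cheap to estimate. The difficulty is that they are designed to be close together at $f=c$, whereas we need them to be close at $f=\eta$. Finding a center near $\eta$ would bring back the factor $d$.

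Our main observation is that the center need not be near $\eta$. The gap between the two bounds is affine and nonnegative on $\cF$. Gradient ascent on the gap therefore produces a random center whose average gap is small at \emph{every} $f\in\cF$, and it uses no labels.

\subsection{Contributions and Organization}

Our main result removes the pseudo dimension from \eqref{eq:old}. It applies even when $d=\infty$.

\begin{theorem}[Informal]
For every convex class, an oracle-efficient algorithm attains Chow's excess error $\eps$ with $O(\theta\Lambda/\gamma^2)$ labels. Over convex classes this rate is optimal up to a universal constant.
\end{theorem}

The second result improves \eqref{eq:old} under its original hypotheses.

\begin{theorem}[Informal]
For every class, an oracle-efficient algorithm attains Chow's excess error $\eps$ with $O(\theta d\gamma^{-2}\log(\theta/\gamma)\,\Lambda)$ labels. Some non-convex classes require $\Omega(\theta d/\gamma^2)$ labels already at $\eps=\mathrm{poly}(\gamma/\theta)$.
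\end{theorem}

Table~\ref{tab} compares the guarantees. The parameter ranges of the lower bounds are given in Section~\ref{sec:lower}.

\begin{table}[ht]
\centering
\caption{Orders of the guarantees for Chow's excess error $\eps$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Class & Result & Labels & Oracle calls\\
\midrule
Convex & \citet{zhu} & $\frac{\theta d}{\gamma^2}\log^2\frac{\theta d}{\eps\gamma}\log\frac{\theta d}{\eps\gamma\delta}$ & $\tO(\frac{\theta d}{\eps\gamma})$\\
 & Theorems \ref{thm:convex}, \ref{thm:fast} & $\frac{\theta}{\gamma^2}\log\frac{2\gamma}{\eps\delta}$ & $\tO(\min\{\frac{\theta d}{\eps\gamma},\frac{\theta^2}{\eps\gamma^3}\})$\\
 & Theorem \ref{thm:lbconvex} (lower bound) & $\frac{\theta}{\gamma^2}\log\frac{2\gamma}{\eps\delta}$ & \\
\midrule
Arbitrary & \citet{zhu} & $\frac{\theta d}{\gamma^2}\log^2\frac{\theta d}{\eps\gamma}\log\frac{\theta d}{\eps\gamma\delta}$ & $\tO(\frac{\theta d}{\eps\gamma^3})$\\
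 & Theorem \ref{thm:general} & $\frac{\theta d}{\gamma^2}\log\frac\theta\gamma\log\frac{2\gamma}{\eps\delta}$ & $\tO(\frac{\theta d}{\eps\gamma})$\\
 & Theorem \ref{thm:lbgeneral} (lower bound) & $\frac{\theta d}{\gamma^2}$ & \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:boost} reduces the problem to building weak confidence intervals and treats arbitrary classes. Section~\ref{sec:convex} treats convex classes, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:ext} derives consequences for standard excess error and for Sobolev classes. Section~\ref{sec:disc} lists what remains open. The proofs are collected in Section~\ref{sec:proofs}.

\subsection{Additional Related Work}

Active learning through regression oracles was developed by \citet{krishnamurthy}, and the value function disagreement coefficient comes from \citet{foster}. After \citet{zhunowak}, \citet{sekhari} treated selective sampling with an online oracle, and \citet{ganju} weakened realizability for convex classes. Their general label bounds multiply $\theta$, or the eluder dimension, by the regret or the estimation rate of the oracle, which plays the role of $d$. We know of no earlier bound free of such a factor for general convex classes.

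Such bounds are known in special cases. For binary classes under bounded noise, \citet{hanneke} bound the minimax label complexity by the star number, up to noise-dependent and logarithmic factors, without addressing computation. For linear classes in the pool-based model, \citet{gentile} use experimental design to obtain a label complexity linear in the dimension, up to several logarithmic factors.

Several of our tools have a history. Affine confidence bounds for a linear functional over a convex class go back to \citet{donoho}. One-sided bounds tuned to a chosen part of the class are studied by \citet{cailow} and \citet{armstrong}, and Lemma~\ref{lem:affine} is an oracle form of that construction. The analysis of our choice of center is the gradient descent argument of \citet{zinkevich}. Treating the test point symmetrically with the sample is the leave-one-out device of \citet{hlw}. Boosting a partial learner that sometimes errs, by down-weighting the points it has answered and then voting, is due to \citet{hopkins}. We keep the weights bounded, as in smooth boosting \citep{servedio}, so that the scheme runs on a stream.

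\section{Active Learning by Boosting Confidence Intervals}\label{sec:boost}

Both of our algorithms repeatedly call a subroutine that needs only constant accuracy and constant confidence. We write $|[l,r]|=r-l$, and we regard $[l,r]$ as empty if $l>r$. Fix $\iota=2^{-16}$. We have not tried to optimize constants.

\begin{definition}[Weak interval learner]
A weak interval learner at width $u$ receives at most $n$ i.i.d.\ points from an arbitrary distribution $\nu$ and queries at most $m$ of their labels. It outputs a map $x\mapsto I(x)$ into closed intervals such that
\begin{itemize}
\item[\textup{(W1)}] $\P(\eta(x)\notin I(x))\le\iota$ for every fixed $x\in\cX$;
\item[\textup{(W2)}] $\P(|I(x)|\le u)\ge1/6$ for an independent point $x\sim\nu$.
\end{itemize}
It is \emph{uniform} if in addition $\P(\exists x:\eta(x)\notin I(x))\le\iota$.
\end{definition}

\begin{algorithm}[ht]
\caption{Active Learning with Boosted Intervals}\label{alg:main}
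\begin{algorithmic}[1]
\REQUIRE Parameters $\eps,\gamma,\delta$ and a weak interval learner for each width $u\in[\gamma,1/2]$.
\STATE Let $u_j=2^j\gamma$ and $J=\max\{j:u_j\le1/2\}$.
\FOR{$j=0,\dots,J$}
\STATE Let $\zeta_j=\frac{\eps}{2^{12}(j+1)^2u_j}$, \ $\delta_j=\frac{\delta}{2(j+1)^2}$, \ $b_j=2\lceil\log_2\frac4{\zeta_j\delta_j}\rceil$, \ $L_j=2^{14}b_j$, \ $w_1\equiv\zeta_j$.
\FOR{$t=1,\dots,L_j$}
\STATE Run the weak learner at width $u_j$, passing it each stream point $x$ with probability $w_t(x)$. Call its output $I_{j,t}$.
\STATE Define $s_t(x)=\ind(|I_{j,t}(x)|\le u_j)$ and $w_{t+1}(x)=\min\{1,\max\{\zeta_j,\,2^{1/32-s_t(x)}w_t(x)\}\}$.
\ENDFOR
\STATE Let $I_j(x)$ run from the $(b_j+1)$-th largest left endpoint to the $(b_j+1)$-th smallest right endpoint of $I_{j,1}(x),\dots,I_{j,L_j}(x)$.
\ENDFOR
\RETURN the following classifier $\wh h$. Given $x$, find the largest $j$ with $1/2\notin I_j(x)$. Predict $1$ if the left endpoint of $I_j(x)$ exceeds $1/2$, and $0$ otherwise. If there is no such $j$, abstain when $|I_0(x)|\le\gamma$ and predict $0$ otherwise.
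\end{algorithmic}
\end{algorithm}

Whether an interval is short can be checked without a label. Algorithm~\ref{alg:main} uses this to steer the weak learner toward points that have seldom received a short interval. In the end most points have many short intervals and few incorrect ones, so discarding the extreme endpoints leaves an interval that is both short and correct. No union bound over the rounds is needed, which is why a single logarithm suffices. The widths $u_j>\gamma$ protect points of large margin, where a mistake costs more.

\begin{proposition}\label{prop:reduction}
Let $n_j$ and $m_j$ be the parameters of the weak learner at width $u_j$. Algorithm~\ref{alg:main} queries at most $\sum_jm_jL_j$ labels, where $L_j=O(\Lambda+j)$. With probability at least $1-\delta$ the following hold.
\begin{enumerate}
\item $\E_{x\sim\cD}\max\{\exc_\gamma(\wh h;x),0\}\le\eps$.
\item The set of improper abstentions has mass at most $\eps/\gamma$. It is empty if the weak learner is uniform.
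\item At most $\sum_j\lceil2n_jL_j/\zeta_j\rceil$ stream points are read.
\end{enumerate}
\end{proposition}

\paragraph{A weak learner for arbitrary classes.}
Put $r^2=u^2/(544\theta)$. Label a sample $P$ of $n_0(r)=O(dr^{-2}\log(1/r))$ points, with $n_0$ as in Lemma~\ref{lem:conc}, and let $c$ be the least squares fit. Given $x$, consider each $s\in\{(5/4)^ku/2:k=0,1,\dots\}$ and each target $t=c(x)\pm s$ that lies in $[0,1]$, and compute
\begin{equation}\label{eq:probe}
g_t\in\arg\min_{f\in\cF}\ \frac{(f(x)-t)^2}{s^2}+\frac{\|f-c\|_P^2}{8r^2}.
\end{equation}
Output $I(x)=[c(x)-u/2,\,c(x)+u/2]$ if $|g_t(x)-c(x)|\le u/4$ for all these targets. Otherwise output $[0,1]$.

\begin{theorem}\label{thm:general}
Let $\cF$ be any class with $d,\theta<\infty$. With this weak learner, Algorithm~\ref{alg:main} queries
\[
O\Big(\frac{\theta d}{\gamma^2}\cdot\log\frac\theta\gamma\cdot\log\frac{2\gamma}{\eps\delta}\Big)
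\]
labels. With probability at least $1-\delta$ it makes $\tO(\theta d/(\eps\gamma))$ oracle calls and returns a classifier that has Chow's excess error at most $\eps$ and only abstains properly. A prediction takes $\tO(1)$ oracle calls. If computation is disregarded, the statistical guarantees hold with $\theta(\gamma/2)$ in place of $\theta$.
\end{theorem}

The last sentence covers the version of \eqref{eq:old} stated for exact confidence bounds \citep[Theorem 2.7]{zhu}, which uses $\theta(\gamma/2)$.

\section{Optimal Label Complexity for Convex Classes}\label{sec:convex}

In this section $\cF$ is convex. Fix a width $u\in[\gamma,1/2]$ and set
\[
\lambda=240\,\theta,\qquad\rho=\frac u{1920\lambda},\qquad K=\Big\lceil\frac{30}{\rho u}\Big\rceil,\qquad m=\Big\lceil\frac{2^{33}\lambda}{u^2}\Big\rceil.
\]
Both $K$ and $m$ are $O(\theta/u^2)$.

\subsection{Algorithm and Statistical Guarantees}

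\paragraph{Affine bounds from two oracle calls.}
Fix a list $P$, a center $c\in\cF$ and a point $x$. For $\sigma\in\{+1,-1\}$ let $t_\sigma=c(x)+\sigma u/3$. If $t_\sigma\notin[0,1]$, put $g_\sigma=c$. Otherwise let
\begin{equation}\label{eq:g}
g_\sigma\in\arg\min_{f\in\cF}\ (f(x)-t_\sigma)^2+\lambda\|f-c\|_P^2.
\end{equation}
Call $x$ \emph{stable} if $|g_\sigma(x)-c(x)|\le u/4$ for both signs. Define
\[
a^\sigma_{c,x}=\frac{\lambda\,(g_\sigma-c)}{|t_\sigma-g_\sigma(x)|}\quad\text{if $x$ is stable},\qquad a^\sigma_{c,x}=0\quad\text{otherwise},
\]
and define the \emph{gap} $\Gamma_{c,x}(f)=2u/3+\ang{a^+_{c,x}+a^-_{c,x},\,f-c}_P$.

\begin{lemma}\label{lem:affine}
We have $\|g_\sigma-c\|_P^2\le u^2/(9\lambda)$ and $\|a^\sigma_{c,x}\|_P^2\le16\lambda$. If $x$ is stable, then
\begin{equation}\label{eq:affine}
\sigma\,(f(x)-c(x))\le u/3+\ang{a^\sigma_{c,x},f-c}_P\qquad\text{for all }f\in\cF\text{ and both signs }\sigma.
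\end{equation}
Whether or not $x$ is stable, $\Gamma_{c,x}(f)\ge0$ for all $f\in\cF$.
\end{lemma}

\paragraph{Choosing the center.}
Fix a function $c_1\in\cF$ once and for all. Given $P$ and a distribution $\mu$, the procedure $\mathsf{Center}(P,\mu)$ draws $x_1,\dots,x_K$ independently from $\mu$ and sets
\begin{equation}\label{eq:ascent}
c_{k+1}=c_k+\rho\,(a^+_{c_k,x_k}+a^-_{c_k,x_k}).
\end{equation}
It returns $c_{k^\star}$ for an independent uniform index $k^\star\in[K]$. It uses at most $2K$ oracle calls and no labels.

\begin{lemma}\label{lem:center}
All iterates $c_k$ belong to $\cF$. If $c=\mathsf{Center}(P,\mu)$ and $x\sim\mu$ is independent of $c$, then $\E\,\Gamma_{c,x}(f)\le0.7u$ for every $f\in\cF$.
\end{lemma}

\paragraph{The weak learner.}
It remains to estimate the two inner products in \eqref{eq:affine} at $f=\eta$, and to make sure that a fresh point is usually stable. Uniform convergence is not available when $d=\infty$. Algorithm~\ref{alg:convex} avoids it by adding the test point to the list.

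\begin{algorithm}[ht]
\caption{Weak Interval Learner for Convex Classes}\label{alg:convex}
\begin{algorithmic}[1]
\STATE Receive $z_1,\dots,z_m\sim\nu$ and query their labels $y_1,\dots,y_m$.
\STATE Draw and store independent uniform indices $i_1,\dots,i_K\in[m+1]$ and $k^\star\in[K]$.
\STATE \textbf{To evaluate $I(x)$:} put $z_{m+1}=x$, $y_{m+1}=0$ and $P=(z_1,\dots,z_{m+1})$.
\STATE Compute $c=\mathsf{Center}(P,P)$, using $x_k=z_{i_k}$ and the stored $k^\star$.
\STATE For both signs, let $\wh A_\sigma=\frac1{m+1}\sum_{i=1}^{m+1}a^\sigma_{c,x}(z_i)\,(y_i-c(z_i))$.
\STATE\label{line:out} If $x$ is not stable, output $[0,1]$. Otherwise output
\[
I(x)=\Big[c(x)-\frac u3-\frac u{40}-\wh A_-,\ \ c(x)+\frac u3+\frac u{40}+\wh A_+\Big].
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convex}
Let $\cF$ be convex with $\theta<\infty$. With Algorithm~\ref{alg:convex} as its weak learner, Algorithm~\ref{alg:main} queries
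\[
O\Big(\frac\theta{\gamma^2}\cdot\log\frac{2\gamma}{\eps\delta}\Big)
\]
labels. With probability at least $1-\delta$ it makes $\tO(\theta^2/(\eps\gamma^3))$ oracle calls and returns a classifier that has Chow's excess error at most $\eps$ and abstains properly outside a set of mass $\eps/\gamma$. A prediction takes $\tO(\theta/\gamma^2)$ oracle calls.
\end{theorem}

We make two comments on the comparison with \eqref{eq:old}.
\begin{itemize}
\item \textbf{Size of the gain.} For any convex set of linear functions of $p$ features we have $\theta\le p$ \citep[Proposition 2.23]{zhu}. The dependence on the dimension thus falls from $p^2$ to $p$. The theorem also covers classes of infinite pseudo dimension, such as monotone functions on the line and Sobolev balls, for which \eqref{eq:old} is vacuous.
\item \textbf{Proper abstention.} The classifiers of \citet{zhu} and of Theorem~\ref{thm:general} abstain properly everywhere. Here a set of mass $\eps/\gamma$ is exempt. This weaker property still yields guarantees for standard excess error (Section~\ref{sec:standard}).
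\end{itemize}

\subsection{Computational Efficiency}

Algorithm~\ref{alg:convex} recomputes the center for each test point. When $d<\infty$, additional \emph{unlabeled} points let us compute it once. Let $n=\max\{m,\,n_0(u/(3\sqrt\lambda))\}$ and choose a uniformly random $m$-element set $R\subseteq[n]$. Receive $P=(z_1,\dots,z_n)$ from $\nu$, querying only the labels with index in $R$. Compute $c=\mathsf{Center}(P,\nu)$ from $K$ further unlabeled points. To evaluate $I(x)$, apply line~\ref{line:out} of Algorithm~\ref{alg:convex} with
\[
\wh A_\sigma=\frac1m\sum_{i\in R}a^\sigma_{c,x}(z_i)\,(y_i-c(z_i)).
\]

\begin{theorem}\label{thm:fast}
Let $\cF$ be convex with $d,\theta<\infty$. With this weak learner, the statistical guarantees of Theorem~\ref{thm:convex} hold with $\tO(\theta d/(\eps\gamma))$ oracle calls in training and $\tO(1)$ oracle calls per prediction.
\end{theorem}

Up to logarithmic factors, these are the computational costs of \citet[Theorem 2.8]{zhu} for convex classes.

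\section{Lower Bounds}\label{sec:lower}

In this section $\gamma\le1/16$ and $\delta\le1/8$. We say that $\cF$ \emph{requires} $N$ labels if no learner with a smaller label budget attains Chow's excess error at most $\eps$, with probability at least $1-\delta$, for all $\cD$ and all $\eta\in\cF$. The bounds below hold even for learners that know $\cD$ and may draw repeated independent labels anywhere in its support.

The first bound matches Theorem~\ref{thm:convex} in all four parameters.

\begin{theorem}\label{thm:lbconvex}
For every integer $k\ge1$ and every $\eps\le\gamma/(512k)$, there is a convex class on a finite domain that has $\theta\le256k$ and requires $\Omega(k\Lambda/\gamma^2)$ labels.
\end{theorem}

Under a symmetry condition, the disagreement coefficient is necessary for each individual class, up to a constant factor in its scale.

\begin{theorem}\label{thm:lbevery}
Let $\cF$ be convex, closed under $f\mapsto1-f$, and contain the constant $1/2-4\gamma$. If $1<\theta(16\gamma)<\gamma/\eps$, then $\cF$ requires $\Omega(\theta(16\gamma)\gamma^{-2}\log(1/\delta))$ labels.
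\end{theorem}

Finally, convexity cannot be dropped from Theorem~\ref{thm:convex}.

\begin{theorem}\label{thm:lbgeneral}
Let $k\ge d_0\ge9\log_2(2k/\gamma)$ be integers and let $\eps\le(\gamma/2k)^{10}$. There is a finite class that has $d\le d_0$ and $\theta\le448k$ and requires $\Omega(kd_0/\gamma^2)$ labels.
\end{theorem}

For instance, take $\gamma$ and $\delta$ constant, $k=d_0$ large, and $\eps=(\gamma/2k)^{10}$. Every convex class with $\theta=O(k)$ is learned from $O(k\log k)$ labels. The class of Theorem~\ref{thm:lbgeneral} needs $\Omega(k^2)$ labels, and Theorem~\ref{thm:general} learns it from $O(k^2\log^2k)$.

\section{Extensions}\label{sec:ext}

\subsection{Guarantees under Standard Excess Error}\label{sec:standard}

Following \citet{puchkin} and \citet{zhunowak}, let $\check h$ replace each abstention of $\wh h$ by a fair coin flip.

\begin{corollary}\label{cor:standard}
In each of Theorems~\ref{thm:general}, \ref{thm:convex} and~\ref{thm:fast}, with probability at least $1-\delta$,
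\[
\P(\check h(x)\ne y)-\P(h^\star(x)\ne y)\le2\eps+\gamma\,\cD\{|\eta-1/2|\le\gamma\}.
\]
\end{corollary}

Let $\cF$ be convex. Under Massart noise, $\cD\{|\eta-1/2|\le\tau_0\}=0$, the choice $\gamma=\tau_0$ gives standard excess error $2\eps$ from $O(\theta(\tau_0/4)\tau_0^{-2}\log\frac{2\tau_0}{\eps\delta})$ labels. This is again optimal, because the instances used for Theorem~\ref{thm:lbconvex} satisfy the Massart condition. Under Tsybakov noise, $\cD\{|\eta-1/2|\le\tau\}\le C\tau^\beta$ for all $\tau>0$, the choice $\gamma=\eps^{1/(1+\beta)}<1/2$ gives excess error $(2+C)\eps$ from $O(\theta\,\eps^{-2/(1+\beta)}\log\frac2{\eps\delta})$ labels.

\subsection{Sobolev Classes}

Let $\cX=[0,1]^p$ and let $\alpha\ge1$ be an integer. Let $\cF$ consist of the continuous $[0,1]$-valued functions whose weak derivatives of order at most $\alpha$ are bounded by $1$. Constants in this subsection depend on $p$ and $\alpha$.

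\begin{corollary}\label{cor:sobolev}
For every marginal $\cD$, this class is learned to Chow's excess error $\eps$ from $O(\gamma^{-2-p/\alpha}\Lambda)$ labels. When $\gamma$ and $\eps/\gamma^{1+p/\alpha}$ are sufficiently small and $\delta\le1/8$, it requires $\Omega(\gamma^{-2-p/\alpha})$ labels.
\end{corollary}

For the same class, \citet[proof of Theorem 3.10]{zhu} obtains the exponent $p+2+\frac{p^2+p}{2\alpha}$ in place of $2+\frac p\alpha$. That algorithm regresses over neural networks, whereas ours regresses over the Sobolev ball itself.

\section{Discussion}\label{sec:disc}

We have determined the worst-case label complexity of convex classes in terms of $\theta$, $\gamma$, $\eps$ and $\delta$, and the polynomial factors for arbitrary classes. Two questions remain open.
\begin{itemize}
\item \textbf{Logarithms for arbitrary classes.} We prove that $\theta d/\gamma^2$ and a factor $\log(1/\eps)$ are each necessary, but not that their product is. We also do not know whether the factor $\log(\theta/\gamma)$ in Theorem~\ref{thm:general} is needed.
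\item \textbf{Structured non-convex classes.} The class in Theorem~\ref{thm:lbgeneral} is built from a random code. It would be interesting to know which natural non-convex classes, such as generalized linear models, admit the rate of Theorem~\ref{thm:convex}.
\end{itemize}

\section{Proofs and Supporting Results}\label{sec:proofs}

\subsection{Concentration Results}

Let $\cN(\tau,\mathcal H)$ be the supremum, over finite lists $P$, of the $L_1(P)$ covering number of a class $\mathcal H$ at radius $\tau$. We use two known facts. First, $\cN(\tau,\cF)\le e(d+1)(2e/\tau)^d$ for $\tau\in(0,1]$ \citep{haussler95}. Second, there is a universal $c_0>0$ such that, for a $[0,1]$-valued class $\mathcal H$, any $v\in(0,1]$ and an i.i.d.\ sample $P$ of size $n$ from $\nu$,
\begin{equation}\label{eq:haussler}
\P\Big(\exists h\in\mathcal H:\ |\E_\nu h-\E_Ph|>\tfrac13(v+\E_\nu h+\E_Ph)\Big)\le4\,\cN(c_0v,\mathcal H)\,e^{-c_0vn}
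\end{equation}
\citep{haussler92}. The following consequence is standard.

\begin{lemma}\label{lem:conc}
There is a universal constant $C$ with the following property. Let $r\in(0,1/2]$ and let $P$ be an i.i.d.\ sample from $\nu$ of size $n\ge n_0(r):=\lceil Cdr^{-2}\log(1/r)\rceil$. Each of the following holds with probability at least $1-\iota$.
\begin{itemize}
\item[\textup{(a)}] $\|f-g\|_\nu^2\le2\|f-g\|_P^2+r^2$ for all $f,g\in\cF$.
\item[\textup{(b)}] The least squares fit $c$ to the labels of $P$ satisfies $\|c-\eta\|_P\le r$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The class $\mathcal H=\{(f-g)^2:f,g\in\cF\}$ has $\cN(4\tau,\mathcal H)\le\cN(\tau,\cF)^2$. Apply \eqref{eq:haussler} with $v=2r^2$.

(b) Condition on $P=(z_i)$. Put $\xi_i=y_i-\eta(z_i)$ and $\Phi(f)=4\ang{\xi,f-\eta}_P-\|f-\eta\|_P^2$. Comparing the losses of $c$ and $\eta$ gives $\|c-\eta\|_P^2\le2\ang{\xi,c-\eta}_P$, that is, $\|c-\eta\|_P^2\le\Phi(c)$. Hoeffding's lemma gives $\E e^{n\Phi(f)/2}\le1$ for each fixed $f$. Moreover $\Phi$ is $6$-Lipschitz in $L_1(P)$ on $[0,1]$-valued functions. A union bound over a cover of radius $r^2/12$ yields
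\[
\P\big(\sup\nolimits_{f\in\cF}\Phi(f)>r^2\big)\le\cN(r^2/12,\cF)\,e^{-nr^2/4}\le\iota.\qedhere
\]
\end{proof}

\subsection{Proofs and Supporting Results for Section~\ref{sec:boost}}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
The label count and the bound on $L_j$ follow from the definitions. Since $\sum_j\delta_j\le\delta$, we may assume that the conclusions of Lemma~\ref{lem:boost} below hold for every $j$. This gives the third claim.

Call an index $j$ \emph{bad} for $x$ if $\eta(x)\notin I_j(x)$ or $|I_j(x)|>u_j$. Each $j$ is bad on a set of mass at most $257\zeta_j$. Suppose no index is bad for $x$. Then either $\wh h(x)=h^\star(x)$, or $\wh h$ abstains and $I_0(x)$ is an interval of length at most $\gamma$ containing both $1/2$ and $\eta(x)$. In both cases $\exc_\gamma(\wh h;x)\le0$.

Otherwise let $k$ be the largest bad index. If $|\eta(x)-1/2|>2u_k=u_{k+1}$, then $k+1\le J$ and $1/2\notin I_{k+1}(x)$. The prediction is then made at an index that is not bad, so it equals $h^\star(x)$. If $|\eta(x)-1/2|\le2u_k$, then \eqref{eq:excess} gives $\exc_\gamma(\wh h;x)\le4u_k$. Hence
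\[
\E_{x\sim\cD}\max\{\exc_\gamma(\wh h;x),0\}\le\sum_k4u_k\cdot257\zeta_k\le\frac{1028}{4096}\cdot\frac{\pi^2}6\,\eps\le\eps.
\]
Finally, an abstention at $x$ can be improper only if $\eta(x)\notin I_0(x)$. This happens on mass at most $\zeta_0\le\eps/\gamma$, and nowhere if the weak learner is uniform.
\end{proof}

\paragraph{Counting oracle calls.}
Suppose the weak learner at width $u_j$ makes $T_j$ calls in training and $q_j$ calls per evaluation. Computing $w_t(x)$ takes at most $L_j$ evaluations. On the event of Proposition~\ref{prop:reduction}, Algorithm~\ref{alg:main} therefore makes
\begin{equation}\label{eq:calls}
\sum_j\Big(L_jT_j+L_jq_j\Big\lceil\frac{2n_jL_j}{\zeta_j}\Big\rceil\Big)=\tO\Big(\sum_j\Big(T_j+\frac{q_jn_ju_j}\eps\Big)\Big)
\end{equation}
calls at most. A prediction takes at most $\sum_jL_jq_j$ calls.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first show that the weak learner is uniform, which implies (W1). Work on the event $\|c-\eta\|_P\le r$ of Lemma~\ref{lem:conc}(b). Let $x$ be any point with $\Delta=|\eta(x)-c(x)|>u/2$. Choose $s$ in the grid with $s\le\Delta<5s/4$. Let $t$ be the point between $c(x)$ and $\eta(x)$ at distance $s$ from $c(x)$, so that $t\in[0,1]$. The objective \eqref{eq:probe} is at most $1/16+1/8<1/4$ at $f=\eta$. It is at least $1/4$ at every $f$ with $|f(x)-c(x)|\le u/4\le s/2$. Thus $|g_t(x)-c(x)|>u/4$ and $I(x)=[0,1]$. At points with $\Delta\le u/2$, both possible outputs contain $\eta(x)$.

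For (W2), comparison with $f=c$ in \eqref{eq:probe} gives $\|g_t-c\|_P^2\le8r^2$. On the event of Lemma~\ref{lem:conc}(a) this implies $\|g_t-c\|_\nu^2\le17r^2$. By \eqref{eq:theta} with $v=u/4$, the points that receive $[0,1]$ have mass at most $272\,\theta r^2/u^2=1/2$.

We have $m_j=n_j=O(\theta d\,u_j^{-2}\log(\theta/\gamma))$, $T_j=1$ and $q_j=O(\log(1/\gamma))$. Since $\sum_j4^{-j}(\Lambda+j)=O(\Lambda)$, Proposition~\ref{prop:reduction} and \eqref{eq:calls} give the stated bounds.

For the last statement, take $r^2=u^2/(24\,\theta(\gamma/2))$. Let $I(x)$ be the smallest closed interval containing $\{f(x):f\in\cF,\ \|f-c\|_P\le r\}$. This learner is uniform by Lemma~\ref{lem:conc}(b). If $|I(x)|>u$, then one of these functions has $|f(x)-c(x)|>u/2$. On the event of Lemma~\ref{lem:conc}(a) it also has $\|f-c\|_\nu^2\le3r^2$, so such points have mass at most $12\,\theta(\gamma/2)r^2/u^2=1/2$.
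\end{proof}

\subsubsection{Supporting Lemmas}

\begin{lemma}\label{lem:boost}
Fix $j$. With probability at least $1-\delta_j$, all of the following hold.
\begin{itemize}
\item[\textup{(a)}] $\cD\{x:|I_j(x)|>u_j\}\le256\zeta_j$.
\item[\textup{(b)}] $\cD\{x:\eta(x)\notin I_j(x)\}\le\zeta_j$, and this set is empty if the weak learner is uniform.
\item[\textup{(c)}] At most $\lceil2n_jL_j/\zeta_j\rceil$ stream points are read at index $j$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the subscript from $\zeta_j,b_j,L_j,n_j,u_j$. Let $Z_t=\E_\cD w_t\ge\zeta$. Given the past, the weak learner of round $t$ receives i.i.d.\ points from the distribution $\nu_t$ with density $w_t/Z_t$ relative to $\cD$.

(a) Let $p_t=\E_{\nu_t}s_t\in[0,1]$. By (W2), its conditional mean given the earlier rounds is at least $1/6$. The Azuma--Hoeffding inequality gives $\sum_tp_t\ge L/8$, except with probability $e^{-L/288}\le\delta_j/4$. Assume that this holds. The update rule implies $Z_{t+1}\le2^{1/32}Z_t(1-p_t/2)+\zeta$, and so
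\[
\log\frac{Z_{t+1}}{Z_t}\le\frac1{32}-\frac{p_t}2+\frac\zeta{Z_t}.
\]
Summing and using $Z_{L+1}\ge\zeta=Z_1$, we get $\sum_t\zeta/Z_t\ge L/32$. Each term is at most $1$, so the set $G=\{t\in[L]:Z_t\le64\zeta\}$ has at least $L/64$ elements.

For $t\in G$ we have $\cD\{w_t>1/2\}\le128\zeta$. By Markov's inequality, every $x$ outside a set of mass $256\zeta$ has $w_t(x)\le1/2$ in at least half of the rounds of $G$, hence in at least $L/128$ rounds. Fix such an $x$. In those rounds the truncation at $1$ is inactive, so $w_{t+1}(x)\ge2^{1/32-s_t(x)}w_t(x)$. In every round, $w_{t+1}(x)\ge2^{-s_t(x)}w_t(x)$. Since $w_1(x)=\zeta$ and $w_{L+1}(x)\le1$,
\[
\sum_ts_t(x)\ge2^{-12}L-\log_2(1/\zeta)=4b-\log_2(1/\zeta)>2b.
\]
At most $b$ rounds have a left endpoint larger than that of $I_j(x)$, and at most $b$ have a right endpoint smaller than that of $I_j(x)$. Some round with $s_t(x)=1$ is of neither kind. Therefore $|I_j(x)|\le u$.

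(b) Fix $x$. If $\eta(x)\notin I_j(x)$, then $\eta(x)\notin I_{j,t}(x)$ in more than $b$ rounds. Applying (W1) conditionally in each round, this has probability at most
\[
\binom Lb\iota^b\le(e\iota L/b)^b=(e/4)^b\le2^{-b/2}\le\zeta\delta_j/4.
\]
By Fubini's theorem and Markov's inequality, the mass bound fails with probability at most $\delta_j/4$. For a uniform learner, apply the same calculation to the events $\{\exists x:\eta(x)\notin I_{j,t}(x)\}$. It shows that the set is empty except with probability $\delta_j/4$.

(c) Each stream point is passed on with conditional probability at least $\zeta$, and at most $nL$ points are needed. By the Chernoff bound, $\lceil2nL/\zeta\rceil$ stream points suffice except with probability $e^{-nL/4}\le\delta_j/4$.
\end{proof}

\subsection{Proofs and Supporting Results for Section~\ref{sec:convex}}

Both theorems use the following observation. Put $A_\sigma=\ang{a^\sigma_{c,x},\eta-c}_P$ and suppose that
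\begin{equation}\label{eq:mse}
\E\big[(\wh A_\sigma-A_\sigma)^2\mid P,c,x\big]\le32\lambda/m\qquad\text{for both signs.}
\end{equation}
By Chebyshev's inequality, both errors are at most $u/40$, except with conditional probability $2\cdot1600\cdot32\lambda/(mu^2)\le\iota$. In that case \eqref{eq:affine} with $f=\eta$ shows that $\eta(x)\in I(x)$, and for stable $x$ we have $|I(x)|\le\Gamma_{c,x}(\eta)+u/10$. Thus \eqref{eq:mse} implies (W1), together with
\begin{equation}\label{eq:short}
\P(|I(x)|>u)\le\P(x\text{ is not stable})+\P(\Gamma_{c,x}(\eta)>0.9u)+\iota.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix $x$ and condition on $z_1,\dots,z_m$ and the stored indices. This determines $c$ and $a=a^\sigma_{c,x}$, since neither depends on the labels. We have
\[
\wh A_\sigma-A_\sigma=\frac1{m+1}\sum_{i=1}^{m+1}a(z_i)\,(y_i-\eta(z_i)).
\]
The first $m$ terms are independent with mean zero, and the last term is deterministic. All cross terms therefore vanish in the second moment. As $|y_i-\eta(z_i)|\le1$, the second moment is at most $\|a\|_P^2/(m+1)\le16\lambda/m$, by Lemma~\ref{lem:affine}. This proves \eqref{eq:mse}.

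Now let $x\sim\nu$, so that the entries of $P$ are i.i.d. For a point of $P$, the objective \eqref{eq:g} is a strictly convex function of the restriction of $f$ to $P$. The restriction of $g_\sigma$ to $P$ is thus unique, and it is determined by that point and the restriction of $c$. Because the stored indices are uniform, the law of the restriction of $\mathsf{Center}(P,P)$ to $P$ does not depend on the order of the list. By exchangeability, the two probabilities on the right of \eqref{eq:short} are unchanged if $x$ is replaced by an independent uniformly random entry $z$ of $P$. We bound them conditionally on $P$.

If $z$ is not stable, then some $g_\sigma\in\cF$ has $|g_\sigma(z)-c(z)|>u/4$ and $\|g_\sigma-c\|_P^2\le u^2/(9\lambda)$. Since $c\in\cF$, inequality \eqref{eq:theta} for the empirical measure of $P$ bounds the probability of this by $16\theta/(9\lambda)=1/135$. Next, $\Gamma_{c,z}(\eta)$ is nonnegative by Lemma~\ref{lem:affine} and has mean at most $0.7u$ by Lemma~\ref{lem:center}. Markov's inequality gives $\P(\Gamma_{c,z}(\eta)>0.9u)\le7/9$. As $1/135+7/9+\iota<5/6$, property (W2) holds.

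Apply Proposition~\ref{prop:reduction} with $m_j=n_j=O(\theta/u_j^2)$. The number of labels is
\[
O\Big(\frac\theta{\gamma^2}\sum_j4^{-j}(\Lambda+j)\Big)=O\Big(\frac{\theta\Lambda}{\gamma^2}\Big).
\]
The oracle bounds follow from \eqref{eq:calls} with $T_j=0$ and $q_j=O(\theta/u_j^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Condition on $P$, $c$ and $x$, and put $a=a^\sigma_{c,x}$. The set $R$ is independent of these and of the $n$ labels, revealed or not. Given the labels, $\wh A_\sigma$ is the mean of a sample drawn without replacement. It has expectation $\ang{a,y-c}_P$ and variance at most $\|a\|_P^2/m$. In addition $\E\ang{a,y-\eta}_P^2\le\|a\|_P^2/n$. Since $n\ge m$ and $\|a\|_P^2\le16\lambda$, we obtain \eqref{eq:mse}.

Let $x\sim\nu$. Lemma~\ref{lem:center} with $\mu=\nu$ and Markov's inequality give $\P(\Gamma_{c,x}(\eta)>0.9u)\le7/9$. On the event of Lemma~\ref{lem:conc}(a) with $r=u/(3\sqrt\lambda)$, we have $\|g_\sigma-c\|_\nu^2\le u^2/(3\lambda)$ for every $x$. By \eqref{eq:theta}, the unstable points then have mass at most $16\theta/(3\lambda)=1/45$. Since $1/45+7/9+2\iota<5/6$, inequality \eqref{eq:short} gives (W2).

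Here $m_j$ and $T_j$ are $O(\theta/u_j^2)$, while $n_j=\tO(\theta d/u_j^2)$ and $q_j=2$. Proposition~\ref{prop:reduction} and \eqref{eq:calls} complete the proof.
\end{proof}

\subsubsection{Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Fix $\sigma$ and write $g,t,a$ for $g_\sigma,t_\sigma,a^\sigma_{c,x}$. If $t\notin[0,1]$, then $g=c$ and $a=0$, and \eqref{eq:affine} holds because $f(x)\in[0,1]$.

Let $t\in[0,1]$. Comparison with $f=c$ in \eqref{eq:g} gives $\lambda\|g-c\|_P^2\le u^2/9$. If $x$ is not stable, then $a=0$. If $x$ is stable, then $\sigma(t-g(x))\ge u/12$, and hence
\[
\|a\|_P^2\le\lambda^2\cdot\frac{u^2}{9\lambda}\cdot\frac{144}{u^2}=16\lambda.
\]
For $f\in\cF$, the segment from $g$ to $f$ lies in $\cF$. The derivative of the objective at $g$ along this segment is nonnegative, which gives
\[
(t-g(x))(f(x)-g(x))\le\lambda\ang{g-c,f-g}_P\le\lambda\ang{g-c,f-c}_P.
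\]
For stable $x$, dividing by $|t-g(x)|$ yields $\sigma(f(x)-g(x))\le\ang{a,f-c}_P$. Adding $\sigma(g(x)-c(x))\le u/3$ proves \eqref{eq:affine}.

For stable $x$, the sum of \eqref{eq:affine} over both signs reads $0\le\Gamma_{c,x}(f)$. For other $x$ we have $\Gamma_{c,x}(f)=2u/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
The step \eqref{eq:ascent} has the form $c_{k+1}=c_k+\sum_\sigma\omega_\sigma(g_\sigma-c_k)$ with $0\le\omega_\sigma\le12\rho\lambda/u<1/2$. So $c_{k+1}$ is a convex combination of $c_k$, $g_+$ and $g_-$, and it lies in $\cF$ by induction.

Write $v_k=a^+_{c_k,x_k}+a^-_{c_k,x_k}$, so that $\|v_k\|_P^2\le64\lambda$. For $f\in\cF$,
\[
\|c_{k+1}-f\|_P^2=\|c_k-f\|_P^2-2\rho\ang{v_k,f-c_k}_P+\rho^2\|v_k\|_P^2.
\]
Summing over $k$ and using $\|c_1-f\|_P\le1$,
\[
\frac1K\sum_{k=1}^K\Gamma_{c_k,x_k}(f)\le\frac{2u}3+\frac1{2\rho K}+32\rho\lambda\le\frac{2u}3+\frac u{60}+\frac u{60}=0.7u.
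\]
Since $x_k$ is independent of $c_k$, the pair $(c_k,x_k)$ has the law of $(c_k,x)$. Taking expectations finishes the proof.
\end{proof}

\subsection{Proofs and Supporting Results for Section~\ref{sec:lower}}

All marginals below have finite support, so the stronger learner of Section~\ref{sec:lower} can simulate the stream. We may assume that it makes exactly $N$ queries. We use three standard facts.
\begin{itemize}
\item The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.
\item The Bretagnolle--Huber inequality states that $\P_0(E^c)+\P_1(E)\ge\frac12e^{-\mathrm{KL}(\P_0\|\P_1)}$ for every event $E$.
\item Fano's inequality: suppose every fixed classifier succeeds with probability at most $\pi$ over a random instance. Then $\P(\text{the learner succeeds})\log(1/\pi)\le\mathcal I+\log2$, where $\mathcal I$ is the mutual information between the instance and the transcript.
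\end{itemize}
When applying Fano's inequality we fix the internal randomness of the learner. Note also that if $|\eta-1/2|\ge2\gamma$ everywhere, then \eqref{eq:excess} gives
\begin{equation}\label{eq:margin}
\exc_\gamma(h)\ge\gamma\,\cD\{h\ne h^\star\}.
\end{equation}

Following \citet{foster}, a \emph{$v$-star of size $s$} consists of $c,f_1,\dots,f_s\in\cF$ and $x_1,\dots,x_s\in\cX$ such that, for each $i$,
\[
|f_i(x_i)-c(x_i)|>v,\qquad\sum_{j\ne i}(f_i(x_j)-c(x_j))^2\le v^2.
\]
These conditions force the points to be distinct and the functions $c,f_1,\dots,f_s$ to be distinct. Deleting a pair $(x_i,f_i)$ leaves a $v$-star. Let $\mathfrak s(v_0)$ be the supremum of the sizes of $v$-stars over $v\ge v_0$. Lemmas~\ref{lem:star} and~\ref{lem:needle}, used below, are proved at the end of this subsection.

\begin{proof}[Proof of Theorem~\ref{thm:lbconvex}]
Let $n=\lfloor\gamma/(2\eps)\rfloor\ge256$ and $\cX=[k]\times[n]$. Let $\cF$ be the convex class of all functions into $[1/2-2\gamma,1/2+2\gamma]$ that are nondecreasing on each chain $\{i\}\times[n]$.

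\emph{The coefficient.} Fix $\nu$, $c\in\cF$, $r>0$ and $v\ge\gamma/4$. Split each chain into at most $32$ segments, on each of which $c$ varies by at most $\gamma/8\le v/2$. In a segment, let $x$ be the first point, if any, at which some $f\in\cF$ with $\|f-c\|_\nu\le r$ has $f(x)>c(x)+v$. By monotonicity, $f-c>v/2$ from $x$ to the end of the segment. This part of the segment therefore has mass at most $4r^2/v^2$. Downward deviations are handled symmetrically. Hence $\theta\le32k\cdot8=256k$.

\emph{Dependence on $\eps$.} Let $\cD$ be uniform and draw $\tau$ uniformly from $[n]^k$. Put $\eta_\tau(i,j)=1/2+2\gamma$ for $j\ge\tau_i$, and $\eta_\tau(i,j)=1/2-2\gamma$ otherwise. By \eqref{eq:margin}, a successful classifier differs from the Bayes classifier at no more than $kn\eps/\gamma\le k/2$ points. Any two vectors $\tau$ on which the same classifier succeeds are thus within $\ell_1$ distance $k$. So a classifier succeeds on at most $2^k\binom{2k}k\le8^k$ vectors. Each label adds at most $\mathrm{kl}(1/2\pm2\gamma,1/2)\le16\gamma^2$ to the mutual information. Fano's inequality gives
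\[
\tfrac78\,k\log(n/8)\le16\gamma^2N+\log2,
\]
and so $N=\Omega(k\gamma^{-2}\log(2\gamma/\eps))$.

\emph{Dependence on $\delta$.} Apply Lemma~\ref{lem:needle} with $x_i=(i,1)$ and $\eta_0\equiv1/2-2\gamma$, where $\eta_i$ equals $1/2+2\gamma$ on chain $i$ and $\eta_0$ elsewhere. This gives $N=\Omega(k\gamma^{-2}\log(1/\delta))$. The larger of the two bounds is $\Omega(k\Lambda/\gamma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbevery}]
By Lemma~\ref{lem:star} there is a $v$-star with $v\ge16\gamma$ and size $s=\lceil\theta(16\gamma)/4\rceil\le\theta(16\gamma)<\gamma/\eps$. Put $g_i=f_i-c$. The class contains $\frac12(f_i+1-c)=\frac12+\frac12g_i$ and its reflection $\frac12-\frac12g_i$. By convexity it contains $\frac12+tg_i$ for $|t|\le1/2$. Averaging with the constant $1/2-4\gamma$ shows that it contains $1/2-2\gamma+tg_i$ for $|t|\le1/4$. In particular it contains
\[
\eta_0\equiv\tfrac12-2\gamma\qquad\text{and}\qquad\eta_i=\eta_0+4\gamma\,g_i/g_i(x_i).
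\]
We have $\eta_i(x_i)=1/2+2\gamma$ and $\sum_{j\ne i}(\eta_i-\eta_0)^2(x_j)\le16\gamma^2$. All values at the points of the star lie in $[1/2-6\gamma,1/2+2\gamma]\subseteq[1/8,7/8]$. Lemma~\ref{lem:needle} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbgeneral}]
Each function will consist of a few spikes, which determine the Bayes classifier, and a faint codeword. The codewords keep $\theta$ small but are expensive to read.

\emph{Construction.} Let $n=\lceil(2k/\gamma)^8\rceil\le2^{d_0}$ and $\ell=\lfloor d_0/\log_2n\rfloor\ge1$. Let $\cX=[\ell]\times[n]$ and let $\cD$ be uniform. Then
\[
2^{d_0/2}\le n^\ell\le2^{d_0},\qquad|\cX|\le2^{d_0},\qquad\gamma/|\cX|\ge(\gamma/2k)^9>\eps.
\]
For $w\in[n]^\ell$ let $S_w=\{(i,w_i):i\in[\ell]\}$. Given bits $\chi_w(x)\in\{0,1\}$, define
\[
f_w(x)=\begin{cases}1/2+2\gamma,&x\in S_w,\\1/2-2\gamma-\gamma k^{-1/2}\chi_w(x),&x\notin S_w.\end{cases}
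\]
The class $\cF=\{f_w\}$ has at most $2^{d_0}$ elements, so $d\le d_0$.

\emph{The coefficient.} Choose all bits independently and uniformly, and put $s=112k$. Suppose that $f_{w^0},f_{w^1},\dots,f_{w^s}$ and $x_1,\dots,x_s$ form a $v$-star for some $v>0$, with center $f_{w^0}$. Then $v<5\gamma$. Fix $i\ge1$. Every point of the star outside $S_{w^0}\cup S_{w^i}\cup\{x_i\}$ at which $\chi_{w^i}\ne\chi_{w^0}$ contributes $\gamma^2/k$ to a sum that is at most $25\gamma^2$. So these two codewords differ on at most $25k+2\ell+1\le28k=s/4$ points of the star.

Fix distinct points $x_1,\dots,x_s$ and distinct indices $w^0,\dots,w^s$. Given $\chi_{w^0}$, the $s$ events just described are independent. Each has probability at most $e^{-s/8}$ by Hoeffding's inequality. The probability that any star of size $s$ exists is therefore at most
\[
2^{d_0(2s+1)}e^{-s^2/8}\le(2^{3k}e^{-14k})^s<1.
\]
Fix bits for which none exists. Lemma~\ref{lem:star} gives $\theta\le448k$.

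\emph{The number of labels.} Draw $w$ uniformly and let $\eta=f_w$. By \eqref{eq:margin}, a successful classifier equals the indicator of $S_w$. Fano's inequality gives $\mathcal I\ge\frac34\ell\log n-\log2$.

To bound $\mathcal I$ from above, add a bit $B_t$ to the transcript just before the label $y_t$. It indicates whether the $t$-th queried point lies in $S_w$ and has not been queried before. The string $(B_1,\dots,B_N)$ has at most $\ell$ ones, so its entropy is at most $\ell\log(N+1)$. In the chain rule for mutual information, the term of $B_t$ is at most the conditional entropy of $B_t$ given $B_1,\dots,B_{t-1}$. These terms thus sum to at most $\ell\log(N+1)$.

The earlier transcript and $B_t$ determine whether the $t$-th point lies in $S_w$. If it does, $y_t$ is conditionally independent of $w$. If it does not, the mean of $y_t$ is within $\gamma k^{-1/2}$ of $q=1/2-2\gamma$. The term of $y_t$ is then at most $\gamma^2/(kq(1-q))\le5\gamma^2/k$. Altogether,
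\[
\tfrac34\ell\log n-\log2\le\ell\log(N+1)+5N\gamma^2/k.
\]
If $N>kd_0/\gamma^2$, we are done. Otherwise $N+1\le(2k/\gamma)^2\le n^{1/4}$, and so
\[
5N\gamma^2/k\ge\tfrac12\ell\log n-\log2\ge\tfrac14\ell\log n\ge\tfrac18d_0\log2.\qedhere
\]
\end{proof}

\subsubsection{Supporting Lemmas}

\citet{foster} bound the disagreement coefficient by a constant times the square of the star number. We need a linear bound.

\begin{lemma}\label{lem:star}
For every class and every $v_0>0$, we have $\theta(v_0)\le\max\{1,4\,\mathfrak s(v_0)\}$.
\end{lemma}

\begin{proof}
Fix $\nu$, $c$, $r$ and $v\ge v_0$. Let $A$ be the set in \eqref{eq:theta}, and suppose that $\vartheta=\nu(A)v^2/r^2$ is positive. Draw $s=\lceil\vartheta/2\rceil$ independent points $x_i$ from $\nu$ conditioned on $A$. Let $f_i$ be a function, chosen from $x_i$ alone, that witnesses $x_i\in A$. Given $x_i$, the sum $\sum_{j\ne i}(f_i-c)^2(x_j)$ has mean at most $(s-1)r^2/\nu(A)\le v^2/2$. It is therefore at most $v^2$ with probability at least $1/2$. In some outcome at least $s/2\ge\vartheta/4$ indices have this property, and they form a $v$-star.
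\end{proof}

\begin{lemma}\label{lem:needle}
Let $x_1,\dots,x_s$ be distinct points at which $\eta_0,\dots,\eta_s\in\cF$ take values in $[1/8,7/8]$. Suppose that for all $i\in[s]$,
\[
\eta_0(x_i)=\tfrac12-2\gamma,\qquad\eta_i(x_i)=\tfrac12+2\gamma,\qquad\sum_{j=1}^s(\eta_i-\eta_0)^2(x_j)\le32\gamma^2.
\]
If $\eps<\gamma/s$ and $\delta\le1/8$, then $\cF$ requires $\Omega(s\gamma^{-2}\log(1/\delta))$ labels.
\end{lemma}

\begin{proof}
Let $B$ be the set of $j$ with $\sum_i(\eta_i-\eta_0)^2(x_j)\le64\gamma^2$. Then $|B|\ge s/2$. Let $\cD$ be uniform on $\{x_j:j\in B\}$, and let $\P_i$ be the law of the run under $\eta_i$. Let $E$ be the event that the output predicts $0$ on the whole support. By \eqref{eq:excess}, success under $\eta_0$ forces $E$, while success under $\eta_i$ with $i\in B$ excludes $E$. The Bretagnolle--Huber inequality gives $\mathrm{KL}(\P_0\|\P_i)\ge\log(1/(4\delta))$ for $i\in B$. If $N_j$ counts the queries at $x_j$, the chain rule yields
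\[
\frac s2\log\frac1{4\delta}\le\sum_{i\in B}\sum_{j\in B}\E_0[N_j]\cdot10\,(\eta_i-\eta_0)^2(x_j)\le640\gamma^2N.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
A coin flip costs $\gamma$ more than an abstention. The standard excess error of $\check h$ is therefore $\exc_\gamma(\wh h)+\gamma\,\cD\{\wh h=\bot\}$. Proposition~\ref{prop:reduction} bounds the first term by $\eps$, and gives $\cD\{\wh h=\bot\}\le\eps/\gamma+\cD\{|\eta-1/2|\le\gamma\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sobolev}]
The class is convex, so for the upper bound it suffices to show that $\theta=O(\gamma^{-p/\alpha})$. Let $k$ be the dimension of the space of polynomials of degree less than $\alpha$ in $p$ variables, and put $\kappa=\gamma/(16\sqrt k)$. By Taylor's theorem, $\cX$ splits into $O(\gamma^{-p/\alpha})$ cubes, on each of which every difference of two members of $\cF$ is uniformly within $\kappa$ of such a polynomial.

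Fix $\nu$, $c$, $r$ and $v\ge\gamma/4$. Let $A$ be the intersection of one cube with the set in \eqref{eq:theta}. Define $\omega(x)=\sup\{\pi(x)^2:\int_A\pi^2\,d\nu\le1\}$, where $\pi$ ranges over these polynomials. Expanding in an orthonormal basis gives $\int_A\omega\,d\nu\le k$.

For $x\in A$ with witness $f$, the polynomial $\pi$ approximating $f-c$ has $|\pi(x)|\ge v/2$ and $\int_A\pi^2\,d\nu\le2r^2+2\kappa^2\nu(A)$. Thus $\omega\ge v^2/(8r^2+8\kappa^2\nu(A))$ on $A$. Integrating,
\[
v^2\nu(A)\le8kr^2+8k\kappa^2\nu(A)\le8kr^2+v^2\nu(A)/2.
\]
So $\nu(A)\le16kr^2/v^2$, and summing over the cubes bounds $\theta$.

For the lower bound, let $\eta_0\equiv1/2-2\gamma$. For small $\gamma$ there are $s=\Theta(\gamma^{-p/\alpha})$ smooth nonnegative bumps of height $4\gamma$, with disjoint supports and with derivatives up to order $\alpha$ bounded by $1$. Let $\eta_i$ be $\eta_0$ plus the $i$-th bump, let $x_i$ be its peak, and apply Lemma~\ref{lem:needle}.
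\end{proof}

\end{document}
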